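# Mirror Descent Follows the Regularization Path: Arbitrary Convex Objectives and Non-Homogeneous Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a training objective has no minimizer, the implicit regularization of an algorithm is described by the direction in which its iterates diverge. For separable linear classification, mirror descent (MD) with a homogeneous potential is known to converge to the limiting direction of the regularization path. We extend this result to every differentiable convex objective without a minimizer, and we prove the converse. The extension is new even for gradient descent. We also replace homogeneity by two weaker conditions: the sublevel sets of the potential have a limiting shape, and its slope grows steadily along one ray. For separable data, we show that a strictly convex limiting shape suffices by itself, even with large step sizes, and that no other shape does. We further treat coordinate-wise potentials for all $\ell_p$ geometries, including $p=1$ and $p=\infty$. Finally, an explicit example shows that a published maximum-margin theorem for mirror flow needs an additional hypothesis.

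## 1 Introduction

Many objectives in machine learning are minimized only at infinity. Logistic regression on separable data is the standard example: every separating direction drives the loss to zero, so the optimizer decides which classifier is learned. Gradient descent (GD) selects the $\ell_2$-maximum-margin direction (Soudry et al., 2018). For other decreasing losses, it selects the limiting direction of the $\ell_2$ regularization path, provided that this limit exists (Ji et al., 2020).

Mirror descent lets us change this preference through a potential function $\psi$. The main theorem of Sun et al. (2023) says that MD converges to the regularized direction of the norm induced by $\psi$ whenever that direction exists. It assumes that the problem is separable binary classification, that $\psi$ is homogeneous, and that the step size is small.

These assumptions exclude natural cases. Objectives may be multiclass, and data may be only partly separable. Moreover, no strictly convex homogeneous potential induces the $\ell_1$ or $\ell_\infty$ norm. Pesme et al. (2024) proposed to describe a non-homogeneous potential by the limiting shape of its sublevel sets, called its *horizon shape*. Their analysis concerns continuous time, separable data and exponentially tailed losses.

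In this paper, we show that each of the three assumptions can be removed, and we determine exactly which horizon shapes control the implicit bias by themselves. Table 1 gives a summary.

**Table 1: When does MD converge to the regularized direction?** The dagger marks cases stated for mirror flow by Pesme et al. (2024).

| Potential | Separable data, exponential tail | Separable data, general loss | Any convex objective |
|---|---|---|---|
| Euclidean | Soudry et al. (2018) | Ji et al. (2020) | **Theorem 6** |
| Homogeneous | Sun et al. (2023) | Sun et al. (2023) | **Theorem 6** |
| Any horizon shape, steady growth | **Theorem 6** † | **Theorem 6** | **Theorem 6** |
| Strictly convex horizon shape | **Theorem 12** † | **Theorem 12** | not treated |
| Hyperbolic entropy and its relatives | **Theorem 13** † | **Theorem 13** | not treated |
| Horizon shape only | **false (Section 4)** † | **false** | **false** |

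### 1.1 Our contributions

- In Section 3.1, we prove that MD converges to the regularized direction for every differentiable convex objective for which this direction exists. The potential needs only a horizon shape and steady growth. For smooth and strictly convex shapes, we also prove the converse. Thus, for homogeneous potentials, the iterates converge in direction *if and only if* the regularization path does.
- In Section 3.2, we consider separable data and strictly convex shapes. We remove both the growth condition and the smallness of the step size. In particular, every constant step size works for the logistic loss.
- In Section 3.3, we treat coordinate-wise potentials for every $p\in[1,\infty]$ and general losses. This includes the hyperbolic entropy, which satisfies the hypotheses of neither preceding result.
- In Section 4, we construct a counterexample for every shape that is not strictly convex. We also give an explicit counterexample to Theorem 2 of Pesme et al. (2024) as stated.

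### 1.2 Related work

**Gradient descent and the regularization path.** Ji et al. (2020) proved, for convex objectives bounded below, that directional convergence of GD implies that of the regularization path. They proved the implication from the path to GD only for binary linear classification, allowing non-separable data when $\ell''>0$. We obtain it for all convex objectives. Do et al. (2026) recently proved directional convergence of gradient trajectories of definable functions, without convexity. Our Corollary 11 needs convexity, but it applies to discrete-time MD and identifies the limit.

**Homogeneous potentials.** The implicit bias of MD in regression was characterized by Gunasekar et al. (2018) and Azizan and Hassibi (2019). Classification was treated by Sun et al. (2022, 2023). Wang et al. (2023) obtained fast margin rates for squared $\ell_q$ norms. Yang et al. (2026) obtained rates for normalized MD with momentum, for potentials homogeneous of degree at least two. These last two works assume separable data and exponential tails. Our results identify the limit and do not give rates.

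**Non-homogeneous potentials.** The horizon shape is due to Pesme et al. (2024), whose work is the closest to ours in this respect. Jacobs and Montúfar (2026) studied mirror flow on homogeneous networks with the exponential loss, for potentials including the hyperbolic entropy. They measure the size of the weights by $\psi^*(\nabla\psi(w))$, a quantity that we also use.

## 2 Background

### 2.1 Problem setting

Throughout, $L:\mathbb R^d\to\mathbb R$ is differentiable and convex, and it has no minimizer. It need not be bounded below. We write $|\cdot|$ for the Euclidean norm.

By *separable classification* we mean the special case
$$L(w)=\frac1n\sum_{i=1}^n\ell(\langle z_i,w\rangle),\qquad z_i=y_ix_i.$$
Here $\ell$ is convex, differentiable and strictly decreasing to $0$, and the margin $\gamma(w)=\min_i\langle z_i,w\rangle$ is positive for some $w$. In this case $-\nabla L(w)$ is a nonnegative combination of the $z_i$. Every such combination $\Delta$ satisfies
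$$\langle\Delta,v\rangle\ge\frac{\gamma(v)}{\max_i|z_i|}\,|\Delta|\qquad\text{whenever }\gamma(v)>0.\tag{1}$$

### 2.2 Preliminaries on mirror descent

A *potential* is a differentiable, strictly convex function $\psi:\mathbb R^d\to\mathbb R$ with $\psi(w)/|w|\to\infty$ as $|w|\to\infty$. Its conjugate $\psi^*$ is again a potential, and $\nabla\psi$ and $\nabla\psi^*$ are mutually inverse homeomorphisms of $\mathbb R^d$ (Rockafellar, 1970, Section 26). Mirror descent is the iteration
$$\theta_{t+1}=\theta_t-\eta_t\nabla L(w_t),\qquad\theta_t=\nabla\psi(w_t),\tag{MD}$$
with arbitrary $w_0$ and step sizes $\eta_t>0$.

Let $D_f(v,w)=f(v)-f(w)-\langle\nabla f(w),v-w\rangle$. Then
$$D_\psi(v,w_t)=\psi(v)+\psi^*(\theta_t)-\langle\theta_t,v\rangle.\tag{2}$$
We call the step sizes *admissible* if
$$\bar\eta:=\sup_t\eta_t<\infty,\qquad\sum_t\eta_t=\infty,\qquad\eta_tD_L(w_{t+1},w_t)\le D_\psi(w_{t+1},w_t)\quad\text{for all }t.$$
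This includes a constant step $\eta$ for which $\psi-\eta L$ is convex, as in Sun et al. (2023). The next lemma is standard (see Bauschke et al., 2017; Lu et al., 2018).

**Lemma 1.** *With admissible step sizes, every $v\in\mathbb R^d$ satisfies*
$$D_\psi(v,w_{t+1})\le D_\psi(v,w_t)+\eta_t\big(L(v)-L(w_{t+1})\big).\tag{3}$$
*Consequently, $L(w_t)$ decreases to $\inf L$ and $|w_t|\to\infty$. Moreover, for $s<T$,*
$$\psi^*(\theta_T)-\psi^*(\theta_s)\le\langle\theta_T-\theta_s,v\rangle\qquad\text{whenever }L(v)\le L(w_T).\tag{4}$$

**Remark 2.** Suppose that $L$ and $\psi$ are $C^2$, that $L$ is bounded below, and that $\nabla^2\psi\succ0$. Then backtracking over $1,\frac12,\frac14,\dots$ produces admissible step sizes.

### 2.3 Preliminaries on implicit regularization

A *gauge* is a finite, convex, positively $1$-homogeneous function $N$ that is positive away from $0$. It need not be symmetric. We write
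$$N_*(\theta)=\max_{N(v)\le1}\langle\theta,v\rangle,\qquad\hat w=w/N(w).$$
We call $N$ *round* if its unit sphere contains no segment, and *smooth* if it is differentiable away from $0$.

The *regularization path* is $\bar w(B)\in\arg\min_{N(w)\le B}L(w)$. It can be multivalued when $N$ is not round, so we define its limiting direction using all nearly optimal points. Let
$$r(w)=\min\{N(v):L(v)\le L(w)\}\le N(w),$$
and let $\pi(w)$ be any point attaining this minimum.

**Definition 3.** A sequence $(v_k)$ is **efficient** if $N(v_k)\to\infty$ and $r(v_k)/N(v_k)\to1$. We call $u^{\mathsf r}$ the **regularized direction** if $\hat v_k\to u^{\mathsf r}$ for every efficient sequence.

For round gauges, this agrees with the definition of Ji et al. (2020) and Sun et al. (2023).

**Lemma 4.** *We have $r(\bar w(B))=N(\bar w(B))=B$, so $\bar w(B)/B\to u^{\mathsf r}$ whenever $u^{\mathsf r}$ exists. If $N$ is round, then $\bar w(B)$ is unique, and $u^{\mathsf r}$ exists if and only if $\bar w(B)/B$ converges.*

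In separable classification, let $\hat\gamma=\max_{N(v)\le1}\gamma(v)$. The maximizers are the *max-margin directions*. We say that $\ell$ has a *light tail* if $\ell(\lambda x)/\ell(x)\to0$ as $x\to\infty$ for every $\lambda>1$. The exponential and logistic losses qualify. This condition and its connection with margins go back to Rosset et al. (2003).

**Proposition 5.** *In separable classification with a light tail, a sequence with $N(v_k)\to\infty$ is efficient if and only if $\gamma(\hat v_k)\to\hat\gamma$. Hence a unique max-margin direction is the regularized direction.*

The proofs for this section are in Appendix A.

## 3 Mirror Descent with General Potential

In place of homogeneity, we use two conditions on the behavior of $\psi$ at infinity.

**Assumption 1 (horizon shape).** There is a gauge $N$ with the following property. For each $\varepsilon\in(0,1)$ and all $w$ with $N(w)$ sufficiently large,
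$$N(v)\le(1-\varepsilon)N(w)\quad\Longrightarrow\quad\psi(v)\le\psi(w).$$

We call $N$ the *horizon gauge*, and we use it in all the definitions of Section 2.3. The assumption says that the rescaled sublevel sets of $\psi$ converge to the unit ball of $N$. It restates the non-degenerate horizon shape of Pesme et al. (2024).

**Assumption 2 (steady growth).** For some $v_0\ne0$, the function $\phi(x)=\psi(xv_0)$ satisfies
$$\liminf_{x\to\infty}\frac{\phi'(\lambda x)}{\phi'(x)}>1\qquad\text{for every }\lambda>1.$$

Both assumptions hold in the following cases.

- The potential is positively homogeneous of degree $\beta>1$. Then $N=\psi^{1/\beta}$ is round and smooth. This covers the potentials of Sun et al. (2023).
- The potential is a finite sum of such potentials. The terms of highest degree determine $N$.
- The potential is $\sum_j\cosh w_j$. Then $N=\|\cdot\|_\infty$.

Under Assumption 1, the minimizers of $L$ over $\{\psi\le c\}$ are efficient as $c\to\infty$ (Appendix B). So explicit regularization by $\psi$ itself also leads to $u^{\mathsf r}$.

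From now on, we abbreviate
$$R_t=N(w_t),\qquad r_t=r(w_t),\qquad E_t=r_t/R_t\le1,\qquad\sigma_t=N_*(\theta_t).$$

### 3.1 Main theoretical results

**Theorem 6.** *Let $L$ be any differentiable convex function without a minimizer. Let $\psi$ satisfy Assumptions 1 and 2, and run (MD) with admissible step sizes.*

*(a) If the regularized direction exists, then*
$$\lim_{t\to\infty}\frac{w_t}{N(w_t)}=u^{\mathsf r}.$$

*(b) Conversely, if $N$ is round and smooth and $w_t/N(w_t)$ converges, then the regularized direction exists and equals this limit.*

We now explain the proof. The arguments of Ji et al. (2020) and Sun et al. (2023) for part (a) compare each iterate with a point obtained by moving along $u^{\mathsf r}$. They rely on a positive margin to ensure that this point has smaller loss. For a general objective, moving along $u^{\mathsf r}$ need not even approach $\inf L$.

We could compare with $\pi(w_t)$ instead. However, changing the reference point at every step creates an error proportional to the length of the dual trajectory, and without (1) we have no bound on this length. We therefore hold one reference point fixed over a *window* in which $R_t$ grows by a factor $\lambda$. Ji et al. (2020) used a fixed reference point between two distant times for the Euclidean case of part (b).

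By (4), only the endpoints of a window matter. The next lemma bounds the left side of (4) without homogeneity.

**Lemma 7.** *Under Assumption 1, fix $\varepsilon\in(0,1)$. If $N(w)$ is sufficiently large and $\theta=\nabla\psi(w)$, then for all $\theta'\in\mathbb R^d$,*
$$\psi^*(\theta')+\psi(w)\ge(1-\varepsilon)N(w)N_*(\theta'),\tag{5}$$
$$\psi^*(\theta')-\psi^*(\theta)\ge N(w)\big((1-\varepsilon)N_*(\theta')-N_*(\theta)\big),\tag{6}$$
$$\langle\theta,\hat w\rangle\ge(1-\varepsilon)N_*(\theta).\tag{7}$$

Assumption 2 prevents a single step from crossing a whole window. It also forces $\sigma_t$ to grow by a fixed factor in each window. Together with (4) and (6), this gives the following.

**Lemma 8.** *In the setting of Theorem 6, fix $\lambda>1$. There are times $s=s(T)<T$ tending to infinity such that $\kappa_T:=\sigma_s/\sigma_T$ satisfies $\limsup_T\kappa_T<1$, and*
$$\Big\langle\frac{\theta_T-\theta_s}{\sigma_T},\frac v{R_T}\Big\rangle\ge\frac{1-\kappa_T}\lambda-o(1)\tag{8}$$
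*uniformly over all $v$ with $L(v)\le L(w_T)$.*

We use (8) twice. First, it shows that the misalignment $1-\langle\theta_t,u^{\mathsf r}\rangle/\sigma_t$ contracts over each window, up to an error that vanishes as $\lambda\downarrow1$. Once the misalignment is known to tend to zero, the same inequality gives $E_T\ge1/\lambda-o(1)$. The argument needs only one convergent sequence of reference points.

**Proposition 9.** *In the setting of Theorem 6, suppose that there are points $v_t$ with $L(v_t)\le L(w_t)$ and $v_t/r_t\to u$, where $N(u)=1$. Then $(w_t)$ is efficient.*

Taking $v_t=\pi(w_t)$ proves part (a). The proposition also gives margin maximization when the max-margin direction is not unique.

**Corollary 10.** *In the setting of Theorem 6, separable classification with a light tail satisfies $\gamma(\hat w_t)\to\hat\gamma$.*

For a large class of objectives, the regularized direction exists automatically.

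**Corollary 11.** *In the setting of Theorem 6, suppose that $N$ is round, and that $L$ and $N$ are definable in a common o-minimal expansion of the real field. Then $u^{\mathsf r}$ exists and $\hat w_t\to u^{\mathsf r}$.*

Functions built from arithmetic operations, $\exp$, $\log$ and finitely many case distinctions are definable in such a structure (Wilkie, 1996). For example, take $\psi=\frac1p\|\cdot\|_p^p$ with $1<p<\infty$. Then MD with admissible step sizes converges in direction for multiclass logistic regression on every dataset for which no minimizer exists.

Appendices B and C contain the formal proofs.

### 3.2 Convergence with large step sizes

For separable data and round gauges, we need neither Assumption 2 nor a decreasing loss. Let $\delta_t=\eta_t|\nabla L(w_t)|$ be the length of a dual step. We require only that
$$\sum_t\delta_t=\infty\qquad\text{and}\qquad\delta_t=o\Big(\sum_{s<t}\delta_s\Big).\tag{9}$$

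**Theorem 12.** *Consider separable classification. Let $\psi$ satisfy Assumption 1 with a round gauge, and suppose that $u^{\mathsf r}$ exists. If (9) holds, then $\hat w_t\to u^{\mathsf r}$.*

The proof, in Appendix D, moves the perceptron-style argument of Ji et al. (2020) to the dual space. Condition (9) holds in each of the following cases.

- **Admissible step sizes.** Here $\gamma(w_t)\to\infty$, so $\delta_t\to0$, while $|\theta_t|\to\infty$.
- **Any constant step size with a Lipschitz loss,** such as the logistic loss. The $\delta_t$ are bounded. If they were summable, $w_t$ would converge to a stationary point, and none exists. For GD, this regime was studied by Wu et al. (2023).
- **Normalized steps** $\eta_t=\eta_0(t+1)^b/L(w_t)$ with the exponential loss, for any $\eta_0>0$ and $b\ge-1$. The ratio $|\nabla L|/L$ lies between two positive constants, so $\delta_t=\Theta(t^b)$.

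### 3.3 Coordinate-wise potentials

Potentials of the form $\psi(w)=\sum_j\varphi(w_j)$ have updates that can be computed one coordinate at a time. Let $\varphi$ be an even potential on $\mathbb R$ with $\varphi(0)=0$, and suppose that $\varphi''(x)$ is continuous and positive for large $x$. We assume that, for some $p\in[1,\infty]$,
$$\lim_{x\to\infty}\frac{\varphi''(\lambda x)}{\varphi''(x)}=\lambda^{p-2}\qquad\text{for every }\lambda>1.\tag{10}$$
The choice $\varphi=\cosh-1$ has $p=\infty$. The hyperbolic entropy of Ghai et al. (2020), given by $\varphi'=\operatorname{arcsinh}$, has $p=1$. Condition (10) is automatic when $\varphi$ is definable in an o-minimal expansion of the real field.

**Theorem 13.** *Under (10), the horizon gauge of $\psi$ is $\|\cdot\|_p$. In separable classification with admissible step sizes, $w_t/\|w_t\|_p\to u^{\mathsf r}$ whenever $u^{\mathsf r}$ exists.*

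For $p>1$, this follows from Theorem 6. For $p=1$, the gauge is not round and Assumption 2 fails, so a different argument is needed. We first show that $E_t$ comes close to $1$ infinitely often. We then show that the cross-entropy between $u^{\mathsf r}$ and $\hat w_t$ cannot increase appreciably between those times. The details are in Appendix E.

**Remark 14 (mirror flow).** Theorems 6, 12 and 13 also hold for global solutions of $\dot\theta=-\nabla L(w)$, where $\theta=\nabla\psi(w)$, $\psi\in C^2$ and $\nabla^2\psi\succ0$. Along the flow, $L$ decreases and $\frac d{dt}D_\psi(v,w)\le L(v)-L(w)$. Hence any sampling with bounded time gaps satisfies (3). In classification, its dual increments are nonnegative combinations of the $z_i$. The proofs of Theorems 6 and 13 use nothing else about the iterates. The flow version of Theorem 12 is proved in Appendix D.

## 4 Counterexamples

Our first example shows that roundness is exactly the right condition in Theorem 12.

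**Theorem 15.** *Let $N$ be any gauge that is not round, and let $\eta>0$. There are a potential with horizon gauge $N$ and a separable dataset with a unique max-margin direction $u$ such that (MD), with the logistic loss, step size $\eta$ and $\theta_0=0$, does not converge in direction to $u$.*

By Proposition 5, this $u$ is the regularized direction. For the $\ell_1$ norm, an oscillating version of the hyperbolic entropy already fails, from every initialization. Let $\omega=\pi/\log2$, and define $\psi(w)=\varphi(w_1)+\varphi(w_2)$ by $\varphi(0)=0$ and
$$\varphi'(x)=2\operatorname{arcsinh}x+\omega^{-1}\sin(\omega\operatorname{arcsinh}x).\tag{11}$$

**Proposition 16.** *The potential (11) is real-analytic, has a positive definite Hessian, and has horizon gauge $\|\cdot\|_1$. The data $z_1=(7,4)$, $z_2=(5,8)$ have the unique max-margin direction $u=(\frac23,\frac13)$. For the exponential or logistic loss and any $w_0$, mirror flow does not converge in direction to $u$. Neither does (MD) with bounded step sizes satisfying $\sum_t\eta_t=\infty$.*

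Both results are proved in Appendix F. Together with Remark 2, Proposition 16 shows that Assumption 2 cannot be dropped from Theorem 6.

The example also satisfies the hypotheses of Theorem 2 of Pesme et al. (2024), which asserts convergence of the flow to $u$. Their argument extracts a sequence of times along which the normalized sample weights converge, and takes the time averages of those weights to have the same limit. This step does not hold in general. By Remark 14, their conclusion is nevertheless valid for round gauges, under steady growth, and for definable even coordinate-wise potentials. These cases include the homogeneous, hyperbolic cosine and hyperbolic entropy potentials to which they apply it.

Finally, without Assumption 1, MD and explicit regularization can converge to two different directions.

**Example 17.** Let $\psi(x,y)=x^4/4+y^2/2$ and $L(x,y)=f_1(x)+f_3(y)$. Here $f_k(x)=x^{-k}/k$ for $x\ge1$, and $f_k$ is extended to $x<1$ by its tangent line. For $x\ge1$ we have $\nabla\psi(x,x)=-x^5\nabla L(x,x)$. So, for large $c$, the minimizer of $L$ over $\{\psi\le c\}$ lies on the diagonal.

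Now run (MD) from $(1,1)$ with $\eta=1/4$. The iterates stay in $[1,\infty)^2$, where $\psi-\eta L$ is convex, and they satisfy
$$x_{t+1}^3=x_t^3+\eta x_t^{-2},\qquad y_{t+1}=y_t+\eta y_t^{-4}.$$
Both coordinates diverge, with $x_{t+1}^5-x_t^5\to5\eta/3$ and $y_{t+1}^5-y_t^5\to5\eta$. Therefore $y_t/x_t\to3^{1/5}\ne1$.

## 5 Conclusion and Future Work

We showed that the agreement between mirror descent and the regularization path holds for arbitrary convex objectives and does not require a homogeneous potential. For separable data, a horizon shape guarantees this agreement for all potentials of that shape exactly when it is strictly convex. Other shapes, including those of $\ell_1$ and $\ell_\infty$, can still be used if the potential grows regularly.

We leave three questions open.

- Can the window argument give sharp rates in terms of the convergence rate of the regularization path?
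- Does the case $p=1$ of Theorem 13 extend to arbitrary convex objectives?
- Which of these results persist for stochastic mirror descent?

## Appendix A. Proofs for Section 2

We will use the equivalence
$$r(v_k)\to\infty\quad\Longleftrightarrow\quad L(v_k)\to\inf L.\tag{12}$$
Indeed, $r(v_k)>B$ means that $L(v_k)<\min_{N\le B}L$. This minimum exceeds $\inf L$ and tends to it as $B\to\infty$.

### A.1 Proof of Lemma 1 and Remark 2

The three-point identity for Bregman divergences and the convexity of $L$ give
$$\begin{aligned}D_\psi(v,w_t)-D_\psi(v,w_{t+1})&=D_\psi(w_{t+1},w_t)+\eta_t\langle\nabla L(w_t),w_{t+1}-v\rangle\\&\ge D_\psi(w_{t+1},w_t)-\eta_tD_L(w_{t+1},w_t)+\eta_t\big(L(w_{t+1})-L(v)\big).\end{aligned}$$
This proves (3). Taking $v=w_t$ shows that $L(w_t)$ is nonincreasing. Summing (3) then gives
$$\big(L(w_T)-L(v)\big)\sum_{t<T}\eta_t\le D_\psi(v,w_0)$$
for every $v$. Hence $L(w_T)\to\inf L$, and $|w_T|\to\infty$ by (12). If $L(v)\le L(w_T)$, then (3) gives $D_\psi(v,w_T)\le D_\psi(v,w_s)$, which is (4) by (2).

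For Remark 2, note that $\psi-\eta L$ is convex on any given ball for all sufficiently small $\eta$. So backtracking terminates, and its output is bounded away from zero when $w_t$ ranges over a bounded set. Suppose that $\sum_t\eta_t<\infty$. Then (3) and the lower bound on $L$ show that $D_\psi(w_0,w_t)$ is bounded. By (2) and the superlinearity of $\psi^*$, the iterates are bounded. Thus $\inf_t\eta_t>0$, a contradiction. ∎

### A.2 Proof of Lemma 4

**Lemma 18.** *Let $N$ be round and let $(v_k)$ be efficient. If $L(v_k')\le L(v_k)$ and $N(v_k')/N(v_k)\to1$, then $\hat v_k-\hat v_k'\to0$.*

*Proof.* By convexity, $L(\frac{v_k+v_k'}2)\le L(v_k)$, so $N(\frac{v_k+v_k'}2)\ge r(v_k)$. Dividing by $N(v_k)$, we see that every limit point $(u,u')$ of $(\hat v_k,\hat v_k')$ has $N(\frac{u+u'}2)\ge1$. Roundness forces $u=u'$. ∎

Since $L$ has no local minimizer, its minimizers over $\{N\le B\}$ form a convex subset of $\{N=B\}$. This gives $r(\bar w(B))=N(\bar w(B))=B$, and also uniqueness when $N$ is round.

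Now let $N$ be round, suppose that $\bar w(B)/B\to u$, and let $(v_k)$ be efficient. The points $v_k'=\bar w(r(v_k))$ satisfy $L(v_k')\le L(\pi(v_k))\le L(v_k)$. Lemma 18 gives $\hat v_k\to u$. ∎

### A.3 Proof of Proposition 5

We have $\ell(\gamma(w))/n\le L(w)\le\ell(\gamma(w))$. Fix $\lambda>1$ and a max-margin direction $u$. If $\gamma(w)$ is sufficiently large, the light tail gives
$$L\big(\lambda\gamma(w)u/\hat\gamma\big)\le\ell(\lambda\gamma(w))\le L(w).\tag{13}$$
Likewise, every $v$ with $N(v)\le\gamma(w)/(\lambda\hat\gamma)$ satisfies $L(v)\ge\ell(\gamma(w)/\lambda)/n>L(w)$. Therefore $r(w)\sim\gamma(w)/\hat\gamma$ as $\gamma(w)\to\infty$.

Either condition in the proposition implies $\gamma(v_k)\to\infty$; for efficiency, this follows from (12). The two conditions are therefore equivalent. ∎

## Appendix B. Properties of Potential Functions under Assumptions 1 and 2

**Proof of Lemma 7.** Choose $v$ with $N(v)=(1-\varepsilon)N(w)$ and $\langle\theta',v\rangle=N(v)N_*(\theta')$. Assumption 1 gives
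$$\psi^*(\theta')\ge\langle\theta',v\rangle-\psi(v)\ge\langle\theta',v\rangle-\psi(w),$$
which is (5). Subtracting $\psi^*(\theta)+\psi(w)=\langle\theta,w\rangle\le N(w)N_*(\theta)$ gives (6). Taking $\theta'=\theta$ in (5) gives (7). ∎

**Regularization by $\psi$.** Let $w_c$ minimize $L$ over $\{\psi\le c\}$. As $c\to\infty$, we have $L(w_c)\to\inf L$, so $N(w_c)\to\infty$. For fixed $\varepsilon$ and large $c$, the ball $\{N\le(1-\varepsilon)N(w_c)\}$ lies in $\{\psi\le c\}$. If $\pi(w_c)$ were in the interior of this ball, it would be a local minimizer of $L$. Hence $r(w_c)/N(w_c)\to1$.

Write $\sigma(w)=N_*(\nabla\psi(w))$. Growth along one ray implies growth in every direction.

**Lemma 19.** *Under Assumptions 1 and 2, for each $\lambda>1$ there is $\mu>1$ such that $\sigma(w')\ge\mu\sigma(w)$ whenever $N(w)$ is sufficiently large and $N(w')\ge\lambda N(w)$.*

*Proof.* Let $\nu=\lambda^{1/3}$, $R=N(w)$ and $R'=N(w')$. First suppose only that $R'\ge\nu R$. Apply (6) to the pair $w,w'$ in both orders and add the results. This gives
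$$\frac{\sigma(w')}{\sigma(w)}\ge\frac{(1-\varepsilon)R'-R}{R'-(1-\varepsilon)R}\ge1-\varepsilon\,\frac{\nu+1}{\nu-1}.$$
So $\sigma(w')\ge(1-o(1))\sigma(w)$ as $R\to\infty$, uniformly over such pairs.

Now suppose that $R'\ge\lambda R$, and rescale $v_0$ so that $N(v_0)=1$. By (7), $\sigma(xv_0)\sim\phi'(x)$. Applying the preceding bound to the pairs $(w,\nu Rv_0)$ and $(\nu^2Rv_0,w')$ yields
$$\frac{\sigma(w')}{\sigma(w)}\ge(1-o(1))\frac{\phi'(\nu^2R)}{\phi'(\nu R)}.$$
Assumption 2 completes the proof. ∎

## Appendix C. Proofs for Section 3.1

By Lemma 1 and (12), the sequence $r_t$ is nondecreasing, and $r_t$, $R_t$ and $\sigma_t$ all tend to infinity.

### C.1 Proof of Lemma 8

We first show that
$$\limsup_{t\to\infty}R_{t+1}/R_t\le1.\tag{14}$$
Suppose instead that $R_{t+1}\ge\nu^2R_t$ for some $\nu>1$ and infinitely many $t$. For such $t$, put $w'=w_{t+1}/\nu$, $R'=N(w')$, $\theta'=\nabla\psi(w')$ and $\sigma'=N_*(\theta')$. Then $R'\ge\nu R_t$. For large $t$, Lemma 19 gives $\sigma_{t+1}\ge\mu\sigma'$ with a fixed $\mu>1$. By (2), (6) and (5),
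$$\begin{aligned}D_\psi(w_t,w_{t+1})&=\big[\psi^*(\theta_{t+1})-\psi^*(\theta')\big]+\big[\psi^*(\theta')+\psi(w_t)\big]-\langle\theta_{t+1},w_t\rangle\\&\ge R'\big((1-\varepsilon)\sigma_{t+1}-\sigma'\big)+(1-\varepsilon)R_t\sigma'-R_t\sigma_{t+1}\\&\ge(R'-R_t)(\sigma_{t+1}-\sigma')-2\varepsilon R'\sigma_{t+1}\\&\ge R'\sigma_{t+1}\big[(1-\nu^{-1})(1-\mu^{-1})-2\varepsilon\big].\end{aligned}$$
For small $\varepsilon$, this is a positive constant times $R_{t+1}\sigma_{t+1}$. On the other hand, (3) with $v=w_t$ gives
$$D_\psi(w_t,w_{t+1})\le\bar\eta\big(L(w_0)-L(w_{t+1})\big)\le\bar\eta\langle\nabla L(w_0),w_0-w_{t+1}\rangle=O(R_{t+1}).$$
This contradicts $\sigma_{t+1}\to\infty$ and proves (14).

For large $T$, let $s$ be the last time before $T$ with $R_s\le R_T/\lambda$. Since $R_T\to\infty$, this time exists and tends to infinity. Since $R_{s+1}>R_T/\lambda$, (14) gives $R_s/R_T\to1/\lambda$. Lemma 19 gives $\limsup_T\kappa_T<1$. Finally, if $L(v)\le L(w_T)$, then (4) and (6) give
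$$\langle\theta_T-\theta_s,v\rangle\ge R_s\big((1-o(1))\sigma_T-\sigma_s\big).$$
Dividing by $R_T\sigma_T$ proves (8). ∎

### C.2 Proof of Proposition 9

The sequence $g_t=1-\langle\theta_t,u\rangle/\sigma_t$ is nonnegative and bounded. Fix $\lambda>1$ and substitute $v=v_T$ in (8). The vectors $(\theta_T-\theta_s)/\sigma_T$ are bounded, and $v_T/R_T=E_Tu+o(1)$. Therefore
$$E_T\big(1-\kappa_T-g_T+\kappa_Tg_s\big)\ge\frac{1-\kappa_T}\lambda-o(1).\tag{15}$$
For large $T$ the right side is positive, so the expression in parentheses is positive too. Since $E_T\le1$, we obtain
$$g_T\le\kappa_Tg_s+(1-\kappa_T)(1-\lambda^{-1})+o(1).$$

Let $G=\limsup_tg_t$. Choose a subsequence along which $g_T\to G$ and $\kappa_T\to\kappa<1$. Since $s\to\infty$,
$$G\le\kappa G+(1-\kappa)(1-\lambda^{-1}).$$
Thus $G\le1-\lambda^{-1}$ for every $\lambda>1$, and so $g_t\to0$.

Return to (15) with a fixed $\lambda$. Since $1-\kappa_T$ is eventually bounded away from zero, we get $\liminf_TE_T\ge1/\lambda$. Letting $\lambda\downarrow1$ gives $E_T\to1$. ∎

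### C.3 Proof of Theorem 6

**Part (a).** The points $v_t=\pi(w_t)$ satisfy $r(v_t)=N(v_t)=r_t\to\infty$. They form an efficient sequence, so $v_t/r_t\to u^{\mathsf r}$. By Proposition 9, $(w_t)$ is efficient. Hence $\hat w_t\to u^{\mathsf r}$.

**Part (b).** Suppose that $\hat w_t\to u$. By (7), every limit point $\xi$ of $\theta_t/\sigma_t$ satisfies $N_*(\xi)=1=\langle\xi,u\rangle$, so it is a subgradient of $N$ at $u$. Since $N$ is smooth, $\theta_t/\sigma_t\to\xi=\nabla N(u)$. Therefore
$$(\theta_T-\theta_s)/\sigma_T=(1-\kappa_T)\xi+o(1).$$
Substituting $v=\pi(w_T)$ in (8) gives $(1-\kappa_T)E_T\ge(1-\kappa_T)/\lambda-o(1)$. As $\lambda>1$ is arbitrary, $(w_t)$ is efficient.

For large $B$, let $t=t(B)$ satisfy $r_t<B\le r_{t+1}$. Then $t(B)\to\infty$. Efficiency and (14) give $B/R_t\to1$. Also $L(\bar w(B))\le L(\pi(w_t))\le L(w_t)$. Lemma 18 now gives $\bar w(B)/B\to u$, and Lemma 4 gives $u^{\mathsf r}=u$. ∎

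### C.4 Proof of Corollaries 10 and 11

For Corollary 10, fix a max-margin direction $u$. Let $c_t$ be the least $c\ge0$ with $L(cu)\le L(w_t)$. Then $c_t\ge r_t$. By (13) and $r_t\sim\gamma(w_t)/\hat\gamma$, we have $c_t/r_t\to1$. Apply Proposition 9 with $v_t=c_tu$, and then Proposition 5.

For Corollary 11, the map $B\mapsto\bar w(B)/B$ is single-valued, bounded and definable. A definable real function of one variable is eventually monotone (van den Dries, 1998, Chapter 3), so each coordinate converges. Apply Lemma 4 and Theorem 6(a). ∎

## Appendix D. Proofs for Section 3.2

**Proof of Theorem 12.** Write $u=u^{\mathsf r}$, $\Delta_t=\theta_{t+1}-\theta_t$ and $\Lambda_t=\sum_{s<t}\delta_s$. Summing (1) for a separating vector shows that $|\theta_t|=\Theta(\Lambda_t)$. By (9), it follows that $|\theta_t|\to\infty$, $R_t\to\infty$ and $|\Delta_t|=o(|\theta_t|)$.

Since $N$ is round, each $\theta\ne0$ has a unique maximizer $M(\theta)$ of $\langle\theta,\cdot\rangle$ over $\{N\le1\}$. We claim that
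$$M(\theta_{t+1})-\hat w_t\to0.\tag{16}$$
Consider any subsequence along which $\theta_t/|\theta_t|\to\xi$. Then $\theta_{t+1}/|\theta_{t+1}|\to\xi$ as well. Every limit point of $M(\theta_{t+1})$ maximizes $\langle\xi,\cdot\rangle$ over $\{N\le1\}$. By (7), so does every limit point of $\hat w_t$. Both sequences therefore tend to $M(\xi)$, which proves (16).

Next, $L(\bar w(R_t))\le L(w_t)$, so convexity gives $\langle\Delta_t,\bar w(R_t)-w_t\rangle\ge0$. Also $\bar w(R_t)/R_t\to u$. Combining these facts with (16),
$$\sigma_{t+1}-\sigma_t\le\langle\Delta_t,M(\theta_{t+1})\rangle=\langle\Delta_t,\hat w_t\rangle+o(\delta_t)\le\langle\Delta_t,u\rangle+o(\delta_t).$$
Summation yields
$$0\le\sigma_T-\langle\theta_T,u\rangle\le o(\Lambda_T)=o(|\theta_T|).$$
Thus $M(\xi)=u$ for every limit point $\xi$ of $\theta_T/|\theta_T|$. Along the corresponding subsequence we showed that $\hat w_T\to M(\xi)$. Hence $\hat w_T\to u$.

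For the flow, let $\Lambda_t=\int_0^t|\dot\theta|$. This tends to infinity because $L$ has no stationary point. The function $N_*$ is differentiable away from $0$ with gradient $M$. The same estimates give
$$\frac d{dt}N_*(\theta)=\langle\dot\theta,M(\theta)\rangle\le\langle\dot\theta,u\rangle+o(|\dot\theta|),$$
and we conclude as before after integrating. ∎

## Appendix E. Proofs for Section 3.3

### E.1 The horizon gauge and the case $p>1$

Both $\varphi$ and $\varphi'$ tend to infinity. By (10) and l'Hôpital's rule, for every $\lambda>1$,
$$\varphi'(\lambda x)/\varphi'(x)\to\lambda^{p-1},\qquad\varphi(\lambda x)/\varphi(x)\to\lambda^p.$$
If $p<\infty$, the second limit extends to all $\lambda\ge0$. The convex functions $v\mapsto\psi(Rv)/\varphi(R)$ then converge to $\|v\|_p^p$ pointwise, hence uniformly on compact sets. This gives Assumption 1.

If $p=\infty$, let $R=\|w\|_\infty$ be large and $\|v\|_\infty\le(1-\varepsilon)R$. Then $\psi(v)\le d\varphi((1-\varepsilon)R)\le\varphi(R)\le\psi(w)$, so Assumption 1 holds again.

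For $p>1$, the first limit gives Assumption 2 along a coordinate axis, and Theorem 6(a) applies.

We also verify the claim about definable $\varphi$. Near infinity, such a function is $C^3$ with $\varphi''>0$, and $x\varphi'''(x)/\varphi''(x)$ has a limit $p-2\in[-\infty,\infty]$ (van den Dries, 1998, Chapters 3 and 7). If $p<1$, then $\varphi''$ would be integrable at infinity, contradicting $\varphi'\to\infty$. Integrating $\varphi'''/\varphi''$ over $[x,\lambda x]$ gives (10).

### E.2 The regularized direction has positive margin

The following argument is due to Ji et al. (2020) in the Euclidean case.

**Lemma 20.** *In separable classification, if $u^{\mathsf r}$ exists, then $\gamma(u^{\mathsf r})>0$.*

*Proof.* Let $C=\max_iN_*(z_i)$, $b_i=\langle z_i,\bar w(B)\rangle$, $\alpha_i=|\ell'(b_i)|$ and $x=B\hat\gamma/2$. Test the optimality condition for $\bar w(B)$ against $B$ times a max-margin direction. Then split the indices according to whether $b_i\le x$. This gives
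$$B\hat\gamma\sum_i\alpha_i\le\sum_i\alpha_ib_i\le x\sum_i\alpha_i+nCB|\ell'(x)|.$$
Hence $|\ell'(x)|\ge\kappa\max_i\alpha_i$, where $\kappa=\hat\gamma/(2nC)<1$.

If $\gamma(u^{\mathsf r})\le0$, then $\min_ib_i\le\kappa x$ for all large $B$. So $|\ell'(x)|\ge\kappa|\ell'(\kappa x)|$ for all large $x$. Integrating to infinity gives $\ell(x)\ge\ell(\kappa x)$, although $\ell$ is strictly decreasing. ∎

### E.3 Proof of Theorem 13 for $p=1$

Here $N=\|\cdot\|_1$. Write $u=u^{\mathsf r}$. After reflecting coordinates, we may assume that $u\ge0$.

By (10), $a(x)=x\varphi''(x)$ is slowly varying, meaning that $a(\lambda x)/a(x)\to1$ for every $\lambda>0$. This convergence is uniform for $\lambda$ in compact subsets of $(0,\infty)$, and $xa(x)\to\infty$ (Bingham et al., 1987, Theorem 1.2.1 and Proposition 1.3.6). With the same uniformity,
$$\frac{\varphi'(\lambda x)-\varphi'(x)}{a(x)}=\int_1^\lambda\frac{a(yx)}{a(x)}\frac{dy}y\longrightarrow\log\lambda.\tag{17}$$

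**Step 1: the bound (14) still holds.** Suppose that $R_{t+1}\ge(1+d\varepsilon)R_t$ for some $\varepsilon>0$ and infinitely many $t$. For each such $t$, some coordinate $j$ has $y:=|w_{t+1,j}|\ge b+\varepsilon R_t$, where $b:=|w_{t,j}|\le R_t$. Since $\varphi$ is even, replacing both arguments of $D_\varphi$ by their absolute values cannot increase it. Therefore
$$D_\psi(w_t,w_{t+1})\ge\int_b^y\big(\varphi'(y)-\varphi'(x)\big)\,dx\ge\frac{\varepsilon R_t}2\Big(\varphi'(b+\varepsilon R_t)-\varphi'\big(b+\tfrac{\varepsilon R_t}2\big)\Big).$$
By (17), the right side is eventually at least a positive constant times $R_ta(R_t)$, which tends to infinity. But (3) bounds the left side by $\bar\eta L(w_0)$, a contradiction.

**Step 2: a Lyapunov function.** Let $q(x)=\varphi^*(\varphi'(x))=x\varphi'(x)-\varphi(x)$. This function is even, and it increases strictly from $0$ to $\infty$ on $[0,\infty)$. For large $x$ we have $q'=a$, so $q(\lambda x)/q(x)\to\lambda$ by l'Hôpital's rule. By monotonicity, this convergence is uniform for $\lambda\in[0,2]$.

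Define $\rho_t\ge0$ by
$$q(\rho_t)=\sum_jq(w_{t,j})=\psi^*(\theta_t).$$
Then $\rho_t\ge\|w_t\|_\infty$. Also $q(\rho_t)/q(R_t)\to1$, so $\rho_t/R_t\to1$. Put
$$h_t=\varphi'(\rho_t),\qquad m_t=\langle\theta_t,u\rangle,\qquad V_t=h_t-m_t=\sum_ju_j\big(\varphi'(\rho_t)-\varphi'(w_{t,j})\big)\ge0.$$

On the unit $\ell_1$ sphere, define the cross-entropy
$$X(v)=\sum_{j:u_j>0}u_j\log(1/v_j),$$
with $X(v)=\infty$ if one of the $v_j$ in the sum is nonpositive. By Gibbs' inequality, $u$ is the unique minimizer of $X$. By (17) and the monotonicity of $\varphi'$, along any sequence of times tending to infinity,
$$\hat w_t\to v\quad\Longrightarrow\quad V_t/a(\rho_t)\to X(v).\tag{18}$$

**Step 3: a one-step estimate.** Let $\Delta_t=\theta_{t+1}-\theta_t$. By Lemma 20 and (1), $m_{t+1}-m_t$ is at least a positive constant times $|\Delta_t|$. In particular, $m_t$ increases to infinity.

We have $\varphi^*(h_t)=\psi^*(\theta_t)$ and $(\varphi^*)'(h_t)=\rho_t$. The convexity of $\varphi^*$, inequality (4), and the limit $\pi(w_t)/r_t\to u$ give
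$$\rho_t(h_{t+1}-h_t)\le\psi^*(\theta_{t+1})-\psi^*(\theta_t)\le\langle\Delta_t,\pi(w_{t+1})\rangle=(1+o(1))\,r_{t+1}(m_{t+1}-m_t).$$
By Step 1, $r_{t+1}/\rho_t\le E_{t+1}+o(1)$. Hence
$$V_{t+1}-V_t\le\big(E_{t+1}-1+o(1)\big)(m_{t+1}-m_t).\tag{19}$$

**Step 4: the behavior between good times.** Fix $c\in(0,\frac12)$, and call $t$ *good* if $E_t\ge1-2c$. If $t$ is large and $t+1$ is not good, then (19) gives $V_{t+1}-V_t\le-c(m_{t+1}-m_t)$. Since $V_t\ge0$ and $m_t\to\infty$, there are infinitely many good times.

Let $\tau=\tau(T)$ be the last good time not exceeding $T$. Then $\tau\to\infty$, and for large $T$,
$$V_T+c(m_T-m_\tau)\le V_\tau.\tag{20}$$

Let $v$ be any limit point of $(\hat w_T)$. For each $c$, choose a subsequence along which $\hat w_T\to v$ and $\hat w_\tau$ tends to some $v^{(c)}$. We claim that $v^{(c)}\to u$ as $c\to0$. Given $c_k\to0$, choose times $\tau_k\ge k$ that are good for $c_k$ and satisfy $|\hat w_{\tau_k}-v^{(c_k)}|\le1/k$. The sequence $(w_{\tau_k})$ is efficient, which proves the claim.

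Now take $c$ small enough that $X(v^{(c)})<\infty$, and work along the chosen subsequence. By (20) and (18),
$$h_T-h_\tau\le m_T-m_\tau\le V_\tau/c=O(a(\rho_\tau)).$$
By (17), the ratio $\rho_T/\rho_\tau$ is therefore bounded above. It is also bounded away from zero, because $R_T\ge r_T\ge r_\tau\ge(1-2c)R_\tau$. Thus $a(\rho_T)/a(\rho_\tau)\to1$.

Dividing $V_T\le V_\tau$ by $a(\rho_\tau)$ and using (18) gives $X(v)\le X(v^{(c)})$. Since $X$ is continuous at $u$, letting $c\to0$ gives $X(v)\le X(u)$. Hence $v=u$. ∎

## Appendix F. Proofs for Section 4

### F.1 Proof of Theorem 15

**The data.** Let $[a,b]$ be a segment in $\{N=1\}$ with $a\ne b$, and put $u=(a+b)/2$. Choose $\xi$ with $N_*(\xi)=1=\langle\xi,u\rangle$, and choose a basis $e_1,\dots,e_{d-1}$ of $u^\perp$. For the data $\xi\pm e_i$,
$$\gamma(v)=\langle\xi,v\rangle-\max_i|\langle e_i,v\rangle|.$$
So $\hat\gamma=1$, and $u$ is the unique max-margin direction. For any potential, the run described in the theorem satisfies (9), and hence $|\theta_t|\to\infty$.

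**A family of potentials.** We construct the conjugate $F=\psi^*$, so that $w_t=\nabla F(\theta_t)$. Let
$$N_k(\theta)=\max\{N_*(\theta),(1+1/k)\langle\theta,a\rangle\},$$
so that $N_*\le N_k\le(1+1/k)N_*$. Let $\chi_0,\chi_1,\dots$ be smooth, even, compactly supported probability densities. For $k\ge1$, we require $N_k\le1$ on the support of $\chi_k$. For parameters $A_k\ge0$ and $c_k\ge k$, set
$$F=N_*^2*\chi_0+\sqrt{1+|\cdot|^2}+\sum_{k\ge1}G_k,\qquad G_k=A_k\,(N_k-c_k)_+*\chi_k,$$
where $*$ denotes convolution. Jensen's inequality and the support condition give
$$A_k(N_*-c_k)_+\le G_k\le A_k\big((1+1/k)N_*+1-c_k\big)_+.\tag{21}$$
The sum defining $F$ is therefore locally finite. So $F$ is a potential, and so is $\psi=F^*$.

We check that $\psi$ has horizon gauge $N$ for every choice of the parameters. Let $f(x)=x^2+\sum_kA_k(x-c_k)_+$ for $x\ge0$. For each $\varepsilon\in(0,\frac13)$ there is a constant $C$ such that
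$$f((1-\varepsilon)N_*)-C\le F\le f((1+\varepsilon)N_*)+C.$$
Indeed, the first two terms of $F$ sum to $N_*^2+O(1+|\theta|)$. The lower bound then follows from (21). For the upper bound, (21) gives $G_k\le A_k((1+\varepsilon)N_*-c_k)_+$ when $k\ge2/\varepsilon$ and $N_*\ge2/\varepsilon$. The finitely many remaining $G_k$ are $O(1+|\theta|)$. In both bounds, the quadratic term absorbs these linear errors.

Taking conjugates, with $f^*(y)=\sup_{x\ge0}(xy-f(x))$, we obtain
$$f^*\big(N/(1+\varepsilon)\big)-C\le\psi\le f^*\big(N/(1-\varepsilon)\big)+C.$$
The function $f^*$ is finite, convex, nondecreasing and unbounded, and $f^*(0)=0$. So $f^*(\lambda y)-f^*(y)\ge(\lambda-1)f^*(y)\to\infty$ for every $\lambda>1$. It follows that $\psi(v)\le\psi(w)$ when $N(v)\le(1-3\varepsilon)N(w)$ and $N(w)$ is large. This is Assumption 1.

**Choice of the parameters.** Let $F_k$ denote $F$ with the sum truncated after $G_k$, and put $T_0=0$. Suppose that $F_{k-1}$ has been chosen. If its run does not converge in direction to $u$, we are done.

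Otherwise, (7) gives $\langle\theta_t,u\rangle/\sigma_t\to1$ along that run. Both $\langle\theta_t,a\rangle$ and $\langle\theta_t,b\rangle$ are at most $\sigma_t$, so $\langle\theta_t,a\rangle/\sigma_t\to1$. Thus, for all large $t$, the function $N_k$ equals $(1+1/k)\langle\cdot,a\rangle$ near $\theta_t$. Since $N_k(\theta_t)\to\infty$, we can choose such a time $T_k>T_{k-1}$ and a number $c_k\ge k$ with
$$\max_{t<T_k}N_k(\theta_t)<c_k<N_k(\theta_{T_k}).$$

Take the support of $\chi_k$ sufficiently small. Then $G_k$ vanishes near $\theta_0,\dots,\theta_{T_k-1}$, and $\nabla G_k(\theta_{T_k})=A_k(1+1/k)a$. Passing from $F_{k-1}$ to $F_k$ therefore preserves $\theta_0,\dots,\theta_{T_k}$ and $w_0,\dots,w_{T_k-1}$. It adds $A_k(1+1/k)a$ to $w_{T_k}$. Choose $A_k$ so large that $|\hat w_{T_k}-a|\le1/k$.

If the construction never stops, consider the full sum $F$. Later terms do not change $w_0,\dots,w_{T_k}$, so its run satisfies $\hat w_{T_k}\to a\ne u$. ∎

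### F.2 Proof of Proposition 16

The function $\varphi$ is even and real-analytic, and
$$\varphi''(x)=\frac{2+\cos(\omega\operatorname{arcsinh}x)}{\sqrt{1+x^2}}>0.$$
Since $\varphi'(x)\sim2\log x$, the function $\psi$ is a potential and $\varphi(\lambda x)/\varphi(x)\to\lambda$. As in Appendix E.1, its horizon gauge is $\|\cdot\|_1$. Pesme et al. (2024) also require $|\nabla\psi|\to\infty$ and bounded sublevel sets of $D_\psi(v,\cdot)$. Both hold for every potential in our sense, the latter by (2) and the superlinearity of $\psi^*$.

For the given data, $\gamma(v)=6(v_1+v_2)-|v_1-2v_2|$. Its unique maximizer over the unit $\ell_1$ ball is $u=(\frac23,\frac13)$.

For both (MD) and the flow, $\theta_T-\theta_s$ is a nonnegative combination of $z_1$ and $z_2$ whenever $s<T$. Hence both coordinates of $\theta_t$ increase, and
$$\theta_{T,1}-\theta_{s,1}\le\tfrac74(\theta_{T,2}-\theta_{s,2}).\tag{22}$$
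If $\theta_t$ were bounded, $w_t$ would converge to a stationary point of $L$. So $|w_t|\to\infty$.

Suppose that $\hat w_t\to u$. Then $\operatorname{arcsinh}w_{t,1}-\operatorname{arcsinh}w_{t,2}\to\log2$. With $\alpha_t=\omega\operatorname{arcsinh}w_{t,2}$, equation (11) gives
$$\omega\theta_{t,2}=2\alpha_t+\sin\alpha_t,\qquad\omega\theta_{t,1}=2\alpha_t+2\pi-\sin\alpha_t+o(1).$$
The quantity $\alpha_t$ increases to infinity. It is continuous for the flow. For (MD), its increments tend to zero, because $\nabla L(w_t)\to0$ and the steps are bounded. We can therefore choose times $s_k<T_k$ with
$$\alpha_{s_k}=2\pi k+\frac\pi2+o(1),\qquad\alpha_{T_k}=2\pi k+\frac{3\pi}2+o(1).$$
Between these times, $\omega\theta_{t,1}$ increases by $2\pi+2+o(1)$ and $\omega\theta_{t,2}$ increases by $2\pi-2+o(1)$. Since $(\pi+1)/(\pi-1)>7/4$, this contradicts (22). ∎
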